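\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator*{\avg}{avg}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}_n}
\newcommand{\Lo}{\Lambda_{\rm o}}
\newcommand{\Ls}{\widehat\Lambda_{\rm s}}
\let\hat\widehat

\title{A Short Dimension-Free Proof of Partial Sparsistency for StARS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The StARS rule of Liu, Roeder and Wasserman tunes a graph estimator by measuring how much its output varies between subsamples. Its main guarantee is partial sparsistency: the probability that the selected graph misses a true edge tends to zero. The original proof controls each edge separately and therefore restricts the number of variables. We give a shorter proof that treats the graph as a whole. It consists of two identities, the convexity of $2^x$, Markov's inequality and one union bound, and it quotes no concentration theorem. The restriction on the number of variables disappears, and a gap in the last step of the original proof is closed. The same argument yields the accompanying concentration bounds with smaller constants.
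\end{abstract}

\tableofcontents

\section{Introduction}

An estimator of a high dimensional graphical model usually returns a path of graphs, one for each value of a regularization parameter. The Stability Approach to Regularization Selection (StARS) of \citet{LRW} chooses a point on this path. It runs the estimator on subsamples and moves toward denser graphs for as long as the subsamples mostly agree. The main theorem of that paper says that, under two assumptions on the estimator, the chosen graph contains the true graph with probability tending to one. With $n$ observations, it allows $p\le \exp(n^\gamma)$ variables for $\gamma<1/2$.

Stability has been studied from several directions. \citet{MB} use it to control false selections, and \citet{SWF} prove consistency for a different stability-based tuning rule. \citet{MBK} accelerate and generalize StARS, quoting the original theorem. \citet{SM} prove concentration of individual selection frequencies for general resampling designs. The only proof of the StARS theorem that we know of is the original one.

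Our proof rests on one observation. The theorem involves only two statistics: the average distance between two subsample graphs, and the fraction of subsample graphs that miss a true edge. Each is itself a $U$-statistic with a kernel in $[0,1]$, whatever the dimension. If such a statistic has a small mean, then it is very likely to be small. Applied to the first statistic, this shows that StARS does not stop too early. Applied to the second, it shows that any later stopping point is safe.

The ingredients are known. Theorem~\ref{thm:key} is the permutation and blocking argument of \citet[Section 5]{H}, which we reproduce in full. The reading of instability as pairwise disagreement appears edge by edge in \citet{LRW}; see \citet{NSB} for feature selection. Averages over pairs of size-$b$ subsamples are used for variance estimation by \citet{WL}, and \citet{XZS} write such an average as a $U$-statistic of order $2b$. \citet{B} and \citet{Q} use concentration of $U$-statistics to analyze data-dependent choices based on subsamples. Our contribution is the resulting route to the StARS theorem.

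Sections~\ref{sec:graph} and~\ref{sec:sel} give the setting and the two identities. Section~\ref{sec:theory} contains the entire proof. Section~\ref{sec:more}, which that proof does not use, treats two-sided bounds and finitely many subsamples, and gives two examples.

\section{Estimating an Undirected Graph from Subsamples}
\label{sec:graph}

Let $X=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a distribution $P$ on $\mathbb{R}^p$, $p\ge2$, and let $E$ be the edge set of the conditional independence graph of $P$. Fix a subsample size $b\le n$ and a grid $\G$ of $K$ real numbers. For each $\Lambda\in\G$, a graph estimator $\psi^\Lambda$ is an arbitrary measurable map from $b$ observations to an edge set. The standard example is the graphical lasso \citep{FHT} with penalty $1/\Lambda$. All these objects may depend on $n$.

A subsample $S$ is a list of $b$ distinct indices. We write $\psi^\Lambda(S)$ for the graph computed from the corresponding observations, $\psi^\Lambda_{st}(S)$ for the indicator that it contains the edge $(s,t)$, and $\avg_S$ for the average over all subsamples. If $\psi^\Lambda$ ignores the order of its inputs, this is the average over the $\binom nb$ subsets. The estimate at $\Lambda$ is
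$$\hat E^b(\Lambda)=\psi^\Lambda(S_0),$$
where $S_0$ is a uniformly random subsample independent of $X$.

\section{Regularization Selection}
\label{sec:sel}

We keep the notation of \citet{LRW}. As in their theoretical analysis, all subsamples are used; Section~\ref{sec:N} removes this convention. Put
$$\hat\theta^b_{st}(\Lambda)=\avg_S\psi^\Lambda_{st}(S),\qquad
\hat\xi^b_{st}=2\hat\theta^b_{st}(1-\hat\theta^b_{st}),\qquad
\hat D_b=\avg_{s<t}\hat\xi^b_{st}.$$
The population versions are $\theta^b_{st}=\EE\hat\theta^b_{st}$, $\xi^b_{st}=2\theta^b_{st}(1-\theta^b_{st})$ and $D_b=\EE\hat D_b$. Given a constant $\beta>0$, StARS selects
$$\Ls=\max\bigl\{\Lambda\in\G:\ \hat D_b(\Lambda')\le\beta\text{ for all grid points }\Lambda'\le\Lambda\bigr\}$$
and reports $\hat E^b(\Ls)$. If this set is empty, we take the smallest grid point. Since $\Ls$ is symmetric in the observations, any fixed choice of $S_0$ would give the reported graph the same distribution.

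\subsection{The Existing Proof}

The original argument has five steps. It quotes Hoeffding's inequality for $U$-statistics to control each $\hat\theta^b_{st}$. It transfers the bound to $\hat\xi^b_{st}$ by a Lipschitz estimate. It takes a union bound over the edges, which is where the condition on $p$ enters. It takes a union bound over the grid to obtain a lower bound on $\Ls$. Finally, it passes from fixed $\Lambda$ to the random $\Ls$ by another union bound.

The last step needs more than is assumed. It adds up as many as $K$ error probabilities that tend to zero at no specified rate, while $K\to\infty$. Section~\ref{sec:ex} gives an example in which their sum is one.

\subsection{StARS in Terms of Whole Graphs}

An edge that appears in a fraction $\theta$ of the subsample graphs appears in exactly one member of a fraction $2\theta(1-\theta)$ of the ordered pairs of these graphs. Hence
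\begin{equation}\label{eq:D}
\hat D_b(\Lambda)=\avg_{S,T}\ \frac{|\psi^\Lambda(S)\,\triangle\,\psi^\Lambda(T)|}{\binom p2},
\end{equation}
where $\triangle$ denotes symmetric difference. Next define the miss rate
$$\hat F_b(\Lambda)=\avg_S\ \mathbf 1\{E\not\subset\psi^\Lambda(S)\},$$
whose mean is $\PP(E\not\subset\hat E^b(\Lambda))$. Given $X$, the value $\Ls$ is fixed and $S_0$ is uniform. Hence
\begin{equation}\label{eq:F}
\PP\bigl(E\not\subset\hat E^b(\Ls)\bigr)=\EE\,\hat F_b(\Ls).
\end{equation}

\section{Theoretical Properties}
\label{sec:theory}

Say that a statistic has \emph{order} $r$ if it is symmetric in $X_1,\dots,X_n$ and is a finite average of $[0,1]$-valued functions, each involving at most $r$ of the $X_i$. Both $\hat D_b(\Lambda)$ and $\hat F_b(\Lambda)$ have order $2b$: the first by \eqref{eq:D}, the second by definition. The following bound holds for i.i.d.\ observations in any space.

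\begin{theorem}[Concentration, after Hoeffding]\label{thm:key}
Let $U$ have order $r$ and mean $\mu$, and let $m$ be a positive integer with $mr\le n$. Then
\begin{align}
\EE z^{mU}&\le\bigl(1+(z-1)\mu\bigr)^m&&\text{for all }z>0,\label{eq:mgf}\\
\PP(U>\epsilon)&\le e^{-m\epsilon/6}&&\text{for all }\epsilon\ge2\mu.\label{eq:tail}
\end{align}
\end{theorem}

\begin{proof}
Write $U=\avg_a h_a(X_{I_a})$, where each $I_a$ is a list of $r$ distinct indices and $0\le h_a\le1$. Put $h=\avg_a h_a$. Let $Y$ be the sample $X$ rearranged by an independent uniform permutation. Given $X$, the law of $Y_I$ is the same for every list $I$ of $r$ distinct indices. So, by the symmetry of $U$,
$$U=\avg_a\EE[h_a(Y_{I_a})\mid X]=\EE[h(Y_I)\mid X]\quad\text{for every such }I.$$
Let $Z_1,\dots,Z_m$ be the values of $h(Y_I)$ for $m$ disjoint lists $I$. They are independent because $Y$ is i.i.d., and $\EE[Z_i\mid X]=U$. Jensen's inequality and the chord bound $z^x\le1+(z-1)x$ on $[0,1]$ give
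$$\EE z^{mU}\le\EE z^{Z_1+\dots+Z_m}=\prod_{i=1}^m\EE z^{Z_i}\le\bigl(1+(z-1)\mu\bigr)^m.$$
Taking $z=2$, Markov's inequality gives $\PP(U>\epsilon)\le2^{-m\epsilon}e^{m\epsilon/2}\le e^{-m\epsilon/6}$, since $\log2>2/3$.
\end{proof}

The two assumptions of \citet{LRW} concern a nonrandom grid point $\Lo$, which may depend on $n$:
\begin{itemize}
\item[(A1)] For all large $n$, $D_b(\Lambda)\le\beta/2$ at every grid point $\Lambda\le\Lo$.
\item[(A2)] $\PP\bigl(E\subset\hat E^b(\Lambda)\bigr)\to1$ for every choice of grid points $\Lambda=\Lambda(n)\ge\Lo$.
\end{itemize}
The grid changes with $n$, so we have made the dependence of $\Lambda$ on $n$ explicit. Choosing the worst grid point for each $n$ shows that (A2) is the statement $\max_{\Lambda\ge\Lo}\EE\hat F_b(\Lambda)\to0$.

The next theorem contains the main result of \citet[Theorem 4.2]{LRW}, which is the case $b=\lfloor10\sqrt n\rfloor$, $K=n^{c}$ and $p\le\exp(n^\gamma)$ with $c>0$ and $\gamma<1/2$.

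\begin{theorem}[Partial Sparsistency]\label{thm:main}
Suppose that (A1) and (A2) hold and that $b\log(K+1)/n\to0$. Then, with no condition on $p$,
$$\PP\bigl(E\subset\hat E^b(\Ls)\bigr)\to1\quad\text{as }n\to\infty.$$
\end{theorem}

\begin{proof}
Fix $0<\epsilon\le\beta$, let $m=\lfloor n/(2b)\rfloor$, and consider the $K+1$ inequalities
$$\hat D_b(\Lambda)\le\beta\quad(\Lambda\le\Lo),\qquad\qquad \hat F_b(\Lambda)\le\epsilon\quad(\Lambda\ge\Lo).$$
For large $n$, (A1) and (A2) say that the mean of each left side is at most half the right side. By \eqref{eq:tail}, each inequality fails with probability at most $e^{-m\epsilon/6}$. If none fails, the first group gives $\Ls\ge\Lo$, and the second then gives $\hat F_b(\Ls)\le\epsilon$. Since $\hat F_b\le 1$, identity \eqref{eq:F} yields
$$\PP\bigl(E\not\subset\hat E^b(\Ls)\bigr)\le\epsilon+(K+1)e^{-m\epsilon/6}.$$
The last term tends to zero because $m/\log(K+1)\to\infty$, and $\epsilon$ is arbitrary.
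\end{proof}

\section{Further Results}
\label{sec:more}

\subsection{Two-Sided Bounds}

\citet[Theorem 4.1]{LRW} also bound the two deviations below, by
$$\sqrt{\frac{18b(2\log p+\log(2/\delta))}{n}}\qquad\text{and}\qquad\sqrt{\frac{18b(\log K+4\log p+\log(1/\delta))}{n}}$$
respectively. We did not need these bounds, but \eqref{eq:mgf} improves both and removes $p$ from the second.

\begin{theorem}[Uniform Concentration]\label{thm:two}
For any $P$, $\psi$, $\delta\in(0,1)$ and $\Lambda\in\G$, with probability at least $1-\delta$ both of the following hold:
\begin{align}
\max_{s<t}|\hat\xi^b_{st}(\Lambda)-\xi^b_{st}(\Lambda)|&\le\sqrt{\frac{4b(2\log p+\log(2/\delta))}{n}},\label{eq:c1}\\
\max_{\Lambda'\in\G}|\hat D_b(\Lambda')-D_b(\Lambda')|&\le\sqrt{\frac{2b\log(4K/\delta)}{n}}.\label{eq:c2}
\end{align}
With $\log(2K/\delta)$ in place of $\log(2/\delta)$, the statement holds for all $\Lambda\in\G$ at once.
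\end{theorem}

\begin{proof}
Let $U$ have order $r\le n$ and mean $\mu$, and take $m=\lfloor n/r\rfloor\ge n/(2r)$. The function $u\mapsto\log(1-\mu+\mu e^u)$ has value $0$ and slope $\mu$ at zero. Its second derivative has the form $q(1-q)\le1/4$. So \eqref{eq:mgf} gives $\EE e^{um(U-\mu)}\le e^{mu^2/8}$. Markov's inequality with $u=\pm4\epsilon$ gives
$$\PP(|U-\mu|>\epsilon)\le2e^{-2m\epsilon^2}\le2e^{-n\epsilon^2/r}.$$
Applied to $\hat D_b$ with $r=\min(2b,n)$ at the $K$ grid points, this shows that \eqref{eq:c2} fails with probability at most $\delta/2$.

Each $\hat\theta^b_{st}$ has order $b$, and $2x(1-x)$ is $2$-Lipschitz on $[0,1]$. So the left side of \eqref{eq:c1} exceeds $\epsilon$ with probability at most $p^2e^{-n\epsilon^2/(4b)}$. This equals $\delta/2$ at the stated threshold. At the modified threshold it equals $\delta/(2K)$, and we sum over the grid.
\end{proof}

The original version of \eqref{eq:c1} carries the quantifier ``$\forall\Lambda\in\G$'' but no $\log K$. It has to be read one $\Lambda$ at a time, as above. The second example of Section~\ref{sec:ex} shows that the simultaneous reading is false for general $\psi$.

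\subsection{Finitely Many Subsamples}
\label{sec:N}

In practice one averages over $N$ uniform subsamples $S_1,\dots,S_N$, drawn independently of each other and of $(X,S_0)$. Let $\hat D_{b,N}$ be the resulting total instability.

\begin{theorem}[Finitely Many Subsamples]
If $N/\log(K+1)\to\infty$, then Theorem~\ref{thm:main} remains true when $\Ls$ is computed from $\hat D_{b,N}$. Assumption (A1) may be imposed on either $D_b$ or $\EE\hat D_{b,N}$.
\end{theorem}

\begin{proof}
Fix $\Lambda\le\Lo$ and let $m=\min(\lfloor N/2\rfloor,\lfloor n/(2b)\rfloor)$. Identity \eqref{eq:D} holds for $\hat D_{b,N}$ with the average taken over the $N^2$ pairs $(S_i,S_j)$. Given $X$, this statistic therefore has order $2$ in $S_1,\dots,S_N$, with mean $V=(1-1/N)\hat D_b(\Lambda)$. In turn $V$ has order $2b$ in $X$, and for large $n$ either form of (A1) gives $\EE V\le\beta/2$. Using \eqref{eq:mgf} twice,
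$$\EE\,(3/2)^{m\hat D_{b,N}(\Lambda)}\le\EE e^{mV/2}\le e^{m(\sqrt e-1)\beta/2}.$$
Since $\log(3/2)-(\sqrt e-1)/2>1/13$, we get $\PP(\hat D_{b,N}(\Lambda)>\beta)\le e^{-m\beta/13}$. Identity \eqref{eq:F} still holds, by conditioning on $X,S_1,\dots,S_N$. The proof of Theorem~\ref{thm:main} now applies with this $m$ and with $13$ in place of $6$.
\end{proof}

\subsection{Two Examples}
\label{sec:ex}

In both examples $K=n$ and $P$ is bivariate normal with standard marginals and correlation $1/2$, so $E$ is a single edge. The grid is $\Lambda_1<\dots<\Lambda_K$.

\begin{enumerate}
\item \emph{A union bound over (A2) does not suffice.} Let $b=\lfloor10\sqrt n\rfloor$, and cut the real line into $K$ intervals of equal $N(0,b)$ probability. Let $\psi^{\Lambda_k}(S)$ omit the edge exactly when $\sum_{i\in S}X_i(1)$ lies in the $k$th interval. At every grid point the edge is missed with probability $1/K$, and $D_b\le2/K$. Thus (A1) and (A2) hold with $\Lo=\Lambda_1$. Yet every subsample misses the edge at some grid point, so the union of the failure events has probability one. Theorem~\ref{thm:main} still applies, because it only needs most subsamples to succeed at each grid point.

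\item \emph{A simultaneous form of \eqref{eq:c1} must depend on $K$.} Let $b=2$, and let $B_{ik}$ be the $k$th binary digit of $\Phi(X_i(1))$, where $\Phi$ is the standard normal distribution function. These are independent fair bits. Let $\psi^{\Lambda_k}(i,j)$ contain the edge exactly when $B_{ik}=B_{jk}=1$. With $W_k=\sum_iB_{ik}$, we have $\hat\theta^b_{12}(\Lambda_k)=W_k(W_k-1)/(n(n-1))$. The variables $\sqrt n\,(\hat\xi^b_{12}(\Lambda_k)-\xi^b_{12}(\Lambda_k))$ are i.i.d.\ over $k$, and by the delta method their common law tends to $N(0,1/4)$. For any constant $C$, the probability that all $K$ of them lie in $[-C,C]$ therefore tends to zero.
\end{enumerate}

\section{Conclusions}

Partial sparsistency of StARS follows from one elementary tail bound, applied to the total instability and to the miss rate. No estimate for an individual edge is needed, so the dimension enters only through assumptions (A1) and (A2) on the base estimator. Beyond these, it suffices that the number of disjoint subsamples the data can hold grows faster than the logarithm of the grid size.

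\end{document}
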